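\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\LG}{\Lambda_{\mathrm{gr}}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Coefficient Gaps for Projection-based Dictionary Selection in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far apart the large and the small least-squares coefficients must be for greedy backward selection and exhaustive selection to keep exactly the large ones, as the first step of Sequential Threshold Least Squares (STLS) does. Let $r$ be the number of discarded terms, and let each normalized dictionary item have distance at least $\omega$ from the span of the others. The alignment theorem of Cho, Amaral, Klishin, Oishi and Brunton asks for a coefficient ratio of at least $(2r-1)/\omega$, a small residual, and one further inequality for each competing sub-dictionary. We remove the last two assumptions and find the optimal ratio as a maximum over $3\times3$ matrices. Its excess over $1$ is of order $\sqrt{r(1-\omega^2)}+r(1-\omega^2)/\omega$ when at least two terms are kept and two are discarded. For dictionaries with condition number at most $\kappa$, we show that the greedy and the exhaustive method have exactly the same optimal ratio. It is the minimum of an explicit function of one variable, and it is asymptotic to $(\kappa-1)\sqrt{(1+\kappa^{-2})r}$.
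\end{abstract}

\textbf{MSC codes} 37M10, 62J05, 15A42, 93B30

\textbf{Keywords} SINDy, STLS, Backward Variable Selection, Best Subset Selection, Condition Number

\section{Introduction}
Sparse Identification of Nonlinear Dynamics (SINDy) describes an observed time derivative by a few items of a dictionary \cite{Brunton16}. Its usual solver, STLS, judges an item by the size of its least-squares coefficient \cite{Brunton16,Zhang19}. One may instead judge a set of items by the loss of fit caused by its removal. Cho, Amaral, Klishin, Oishi and Brunton \cite{Cho25} call this loss, after normalization, the score. They minimize it with an Exhaustive Stepwise Regressor (ESR) and a Greedy Backward Stepwise Regressor (GBSR).

The two criteria can disagree, because many small terms may add up to a large one and because a large term may be imitated by other items. The main theorem of \cite{Cho25} says that GBSR, ESR and the first step of STLS do agree when the coefficients form two well separated groups. In that case a greedy search solves a combinatorial problem exactly. However, the required separation grows linearly with the number of discarded terms even for an orthonormal dictionary, where any separation is enough. The hypotheses also contain a condition for each sub-dictionary that ESR would inspect. Finding optimal conditions is posed as an open problem in the conclusion of \cite{Cho25}.

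In this paper, we find the optimal separation, first in terms of the parameters used in \cite{Cho25} and then in terms of the condition number of the dictionary.

\subsection{Related work}
ESR and GBSR are known in statistics as best subset selection and backward elimination \cite{Montgomery21}. Couvreur and Bresler \cite{Couvreur00} proved that backward elimination finds the best subset when the residual is small enough. Ament and Gomes \cite{Ament21a,Ament21b} made the tolerance explicit. For a normalized dictionary $D$ with smallest singular value $\sigma>0$, their bound \cite[Theorem 4.6]{Ament21b} guarantees recovery of $\supp(x)$ from $Dx+e$ when
\begin{equation}\label{AG}
\|e\|_2<\frac{\sigma}{\sqrt{2(2-\sigma^2)}}\min_{i\in\supp(x)}|x_i|.
\end{equation}
These results allow an arbitrary perturbation $e$. In the alignment problem the perturbation is made of the discarded dictionary terms, and we use this structure. Remark \ref{R2} gives a comparison.

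Huo and Ni \cite{Huo07} give verifiable sufficient conditions for a subset to be optimal for $\ell^0$-penalized least squares. Guo, Zhu and Fan \cite{Guo20} study the consistency of best subset selection under random noise. To our knowledge, the optimal coefficient gap has not been determined for either class of dictionaries considered here.

Two of our tools are classical. Lemma \ref{L1} is the extra-sum-of-squares formula \cite{Montgomery21}. Lemma \ref{L5} is a form of the generalized Wielandt inequality of Bauer and Householder \cite{Bauer60}; see also \cite{Lin12}. We include short proofs of both.

\subsection{Contributions and Paper Structure}
We prove three results.
\begin{enumerate}[(i)]
\item Theorem \ref{T1} replaces the hypotheses of \cite[Proposition 3 and Theorem 1]{Cho25} by a single inequality. It cannot be weakened when at least two terms are kept.
\item Theorem \ref{T2} estimates the resulting threshold in closed form. The estimates have sharp constants for strongly correlated dictionaries and for large, nearly orthogonal ones.
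\item Theorem \ref{T3} gives the exact threshold for dictionaries with a bounded condition number. It is optimal for GBSR and for ESR separately.
\end{enumerate}

{\bf Paper Structure.} Section \ref{sec:2} fixes notation and recalls the earlier theorem. Section \ref{sec:3} states our results, and Section \ref{sec:4} discusses what remains open. The proofs are in Appendix \ref{app}.

\section{Background}\label{sec:2}
In this section, we define the three selection methods and the alignment problem.

\subsection{Notation}
Write $[n]=\{1,\ldots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. The dictionary matrix $D=[\mathbf d_1|\cdots|\mathbf d_n]\in\mathbb R^{m\times n}$ always has full column rank, and $y\in\mathbb R^m$ is a nonzero target. Index sets in subscripts select columns, entries or submatrices. The orthogonal projection onto the column space of $X$ is $\Pj_X$. We put
\[
G=D^TD,\quad H=G^{-1},\quad c=D^\dagger y,\quad
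\omega_i=\|\mathbf d_i-\Pj_{D_{[n]\setminus\{i\}}}\mathbf d_i\|=H_{ii}^{-1/2}.
\]
For $0<\omega\le1$, we call $D$ \emph{$\omega$-separated} if $\|\mathbf d_i\|=1$ and $\omega_i\ge\omega$ for all $i$. The condition number of $D$ is the ratio of its largest to its smallest singular value.

\subsection{Sequential Threshold Least Squares}
Given a threshold $\lambda>0$, STLS starts from $S^0=\{i:|c_i|\ge\lambda\}$. It obtains $S^{p+1}$ by fitting $y$ on the columns in $S^p$ and keeping those whose coefficients have modulus at least $\lambda$.

Throughout, $[n]$ is partitioned into sets $S$ and $N$ with $|S|=k\ge1$ and $|N|=r\ge1$. We assume that, for some $\lambda_1>\lambda_2>0$,
\begin{equation}\label{gap}
|c_i|\ge\lambda_1\quad(i\in S),\qquad |c_j|\le\lambda_2\quad(j\in N).
\end{equation}
Thus $S^0=S$ for every $\lambda\in(\lambda_2,\lambda_1]$.

\subsection{Score and dictionary selection}
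The score of $A\subset[n]$ is $\sqrt{q(A)}/\|y\|$, where
\[
q(A)=\|(\Pj_D-\Pj_{D_{[n]\setminus A}})y\|^2 .
\]
At level $r$, ESR discards a minimizer of $q$ among the sets of size $r$. GBSR starts from $A_0=\emptyset$ and sets $A_{p+1}=A_p\cup\{j\}$, where $j\notin A_p$ minimizes $q(A_p\cup\{j\})$. We say that \emph{ESR aligns} if $N$ is its unique minimizer, and that \emph{GBSR aligns} if $A_r=N$ however ties are broken.

\begin{lemma}\label{L1}
For every nonempty $A\subset[n]$,
\[
q(A)=\min_{z_A=c_A}z^TGz=c_A^T(H_{AA})^{-1}c_A=\max_{\supp(\zeta)\subset A}\big(2\langle\zeta,c\rangle-\zeta^TH\zeta\big).
\]
In particular, $q$ is nondecreasing in $A$ and does not depend on $y-\Pj_Dy$.
\end{lemma}

Proposition 3 and Theorem 1 of \cite{Cho25} state that ESR and GBSR both discard $N$ if the columns are normalized, $\omega<\min_i\omega_i$, $\|y-\Pj_Dy\|\le\varepsilon$,
\begin{equation}\label{old}
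(2r-1)\lambda_2+2\varepsilon\le\lambda_1\omega,
\end{equation}
and a Rayleigh quotient inequality holds for every competing set of size $r$.\footnote{Condition \eqref{old} is printed in \cite{Cho25} with $k$ in place of $r$. The proof there identifies the first $k$ deleted indices with $[n]\setminus S^0$, so we read $k$ in that theorem as the number of discarded terms.}

\section{Theoretical result: Optimal alignment to STLS}\label{sec:3}
In this section, we trace a failure of either regressor to one inequality. We then find the largest ratio $\lambda_1/\lambda_2$ at which that inequality can hold.

\subsection{A common obstruction}
An \emph{exchange} is a triple of disjoint sets $I\subset S$ and $J,B\subset N$ with $|I|=|J|\ge1$. We call it \emph{bad} if $q(I\cup B)\le q(J\cup B)$.

\begin{lemma}\label{L2}
If no exchange is bad, then ESR and GBSR align. An exchange is bad if and only if there are $z,\zeta\in\mathbb R^n$ with
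\begin{equation}\label{cert}
z_{I\cup B}=c_{I\cup B},\quad \supp(\zeta)\subset J\cup B,\quad
F:=z^TGz+\zeta^TH\zeta-2\langle\zeta,c\rangle\le0 .
\end{equation}
One can have $F<0$ if and only if $q(I\cup B)<q(J\cup B)$.
\end{lemma}

\subsection{The optimal gap for separated dictionaries}
The proof of our main theorem compresses each of the three blocks $I,J,B$ to a single column. All that remains of $\omega$-separation for a block of size $s$ is membership in the set
\[
\mathcal R_s=\big\{(\alpha,h)\in(0,s]\times(0,s\omega^{-2}]:\ (s-\alpha)(s\omega^{-2}-h)\ge(s-1)^2\big\}.
\]
For $1\le\ell\le r$, put $s_1=s_2=\ell$ and $s_3=\max\{r-\ell,1\}$. Let $\mathcal K_\ell$ be the set of symmetric positive definite $3\times3$ matrices $K$ such that
\[
\big(K_{pp},(K^{-1})_{pp}\big)\in\mathcal R_{s_p},\qquad p=1,2,3.
\]
This set contains the identity. It is compact, since the constraints bound $\tr K$ and $\tr K^{-1}$. For $K\in\mathcal K_\ell$, put
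\[
\beta=\sqrt{\frac{K_{22}}{K_{11}}},\qquad
\begin{pmatrix}\gamma_1\\ \gamma_2\end{pmatrix}=
\begin{pmatrix}K_{11}&K_{12}\\K_{12}&K_{22}\end{pmatrix}^{-1}\begin{pmatrix}K_{13}\\K_{23}\end{pmatrix},
\]
and define
\begin{equation}\label{Lambda}
\Psi_\ell(K)=\beta+\sqrt{\frac{r-\ell}{\ell}}\big(|\gamma_1|+\beta|\gamma_2|\big),\qquad
\Lambda(k,r,\omega)=\max_{1\le\ell\le\min\{k,r\}}\ \max_{K\in\mathcal K_\ell}\Psi_\ell(K).
\end{equation}

\begin{theorem}\label{T1}
Let $k,r\ge1$, $0<\omega\le1$ and $\Lambda=\Lambda(k,r,\omega)$.
\begin{enumerate}[(a)]
\item If $\lambda_1>\Lambda\lambda_2$, then GBSR and ESR align for every $\omega$-separated $D$ and every $y$ satisfying \eqref{gap}.
\item If $k\ge2$ and $\lambda_1\le\Lambda\lambda_2$, there are an $\omega$-separated $D$ and $y\in\spann(D)$ satisfying \eqref{gap} for which ESR does not align. If $\lambda_1<\Lambda\lambda_2$, they can be chosen so that $N$ is not a minimizer.
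\end{enumerate}
\end{theorem}

We next estimate $\Lambda$. We also consider the greedy method on its own. Let $\LG=\LG(k,r,\omega)$ be the supremum of the ratios $\lambda_1/\lambda_2$ at which GBSR can fail to align for an $\omega$-separated dictionary. By Theorem \ref{T1}, $\LG\le\Lambda$.

\begin{theorem}\label{T2}
Put $\delta=1-\omega^2$ and $t=r(\omega^{-2}-1)$. For all $k,r\ge1$ and $0<\omega\le1$,
\begin{equation}\label{explicit}
\Lambda\le\min\Big\{\frac{\sqrt{r^2-(r-1)^2\omega^2}}{\omega},\ \ 1+t+\sqrt{t^2+4t}\Big\}.
\end{equation}
For $k,r\ge2$ and $\omega<1$, the following also hold.
\begin{enumerate}[(a)]
\item $\frac14\big(\sqrt{r\delta}+r\delta/\omega\big)\le\LG-1\le\Lambda-1\le3\big(\sqrt{r\delta}+r\delta/\omega\big)$.
\item If $\omega\le\frac12$, then $\frac1{\sqrt2}\le\omega\Lambda-(r-1)\sqrt\delta\le\frac2{\sqrt3}$.
\item As $\omega\to0$, we have $\LG\sim\Lambda\sim r/\omega$, uniformly in $k$ and $r$.
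\item As $\omega\to1$ and $r\to\infty$, at any relative rate, $\LG-1\sim\Lambda-1\sim t+\sqrt{t^2+4t}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{R1}
Since $\Lambda\le r/\omega$, Theorem \ref{T1} applied with $\omega=\min_i\omega_i$ contains the theorem of \cite{Cho25}. The bound on the residual and the Rayleigh quotient conditions are not needed. The gain over \eqref{old} is unbounded: by (a), the optimal ratio tends to $1$ exactly when $r(1-\omega^2)\to0$. For example, when $r=50$ and $\omega=0.999$, condition \eqref{old} needs a ratio above $99$, while \eqref{explicit} shows that $1.75$ is enough.
\end{remark}

The second bound in \eqref{explicit} also controls the later iterations of STLS.

\begin{corollary}\label{C1}
Let $D$ be $\omega$-separated and put $\mu=\frac12(t+\sqrt{t^2+4t})$. Suppose that \eqref{gap} holds with $\lambda_1>(1+2\mu)\lambda_2$. Then GBSR and ESR align, and STLS with any threshold in $(\lambda_2,\lambda_1-\mu\lambda_2]$ has $S^p=S$ for all $p\ge0$.
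\end{corollary}

\subsection{The optimal gap for a given condition number}
For fixed $\omega<1$, Theorem \ref{T2} shows that linear growth in $r$ is unavoidable. A bound on the condition number lowers the growth to $\sqrt r$, and the columns no longer have to be normalized. For $\kappa>1$, put
\[
C=\frac{\kappa+\kappa^{-1}}2,\qquad Z=\frac{\kappa-\kappa^{-1}}2,\qquad M(\theta)=C+\sqrt{Z^2+\theta^2},
\]
and define $\Gamma=\Gamma(r,\kappa)>0$ by
\begin{equation}\label{Gamma}
\Gamma^2=\min_{0\le\theta<1}f(\theta),\qquad
f(\theta)=\frac{M(\theta)^2}{1-\theta^2}+(r-1)\big((M(\theta)-\theta)^2-1\big).
\end{equation}

\begin{theorem}\label{T3}
Let $k,r\ge1$ and $\kappa>1$.
\begin{enumerate}[(a)]
\item If $\lambda_1>\Gamma\lambda_2$, then GBSR and ESR align for every $D$ with condition number at most $\kappa$ and every $y$ satisfying \eqref{gap}.
\item If $\lambda_1\le\Gamma\lambda_2$, there are $D$ with condition number $\kappa$ and $y\in\spann(D)$ satisfying \eqref{gap} for which neither method aligns. If $\lambda_1<\Gamma\lambda_2$, they can be chosen so that neither method discards $N$ under any rule for ties.
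\item Put $\chi=(\kappa-1)\sqrt{1+\kappa^{-2}}$. Then
\[
\kappa^2+(r-1)\chi^2\le\Gamma^2\le1+r(\kappa^2-1),\qquad \lim_{r\to\infty}\Gamma/\sqrt r=\chi .
\]
\end{enumerate}
\end{theorem}

Thus, in the worst case over this class, exhaustive search needs exactly the same gap as greedy search.

\begin{remark}\label{R2}
For a normalized dictionary, one may apply \eqref{AG} with $e=D_Nc_N$ and $\|e\|\le\|D\|_{op}\sqrt r\lambda_2$. This gives the sufficient ratio $\kappa\sqrt{2(2-\sigma^2)r}$. It is always at least $\sqrt2\,\Gamma$. For an orthonormal dictionary it equals $\sqrt{2r}$, whereas $\Gamma\to1$ as $\kappa\to1$.
\end{remark}

\section{Conclusion}\label{sec:4}
We found the optimal coefficient gap under which GBSR, ESR and the first step of STLS select the same sub-dictionary, both for separated dictionaries and for dictionaries with a bounded condition number. The results depend only on $G$ and $c$. They therefore apply without change to the linear systems produced by weak formulations of SINDy.

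Some questions remain. For separated dictionaries, $\Lambda$ is the exact threshold for ESR and for the joint statement. The threshold $\LG$ of GBSR alone is determined only up to a constant factor outside the limits (c) and (d) of Theorem \ref{T2}. We also do not know whether $\ell=1$ always attains the maximum in \eqref{Lambda}. Finally, the extremal dictionaries in Theorem \ref{T3} have columns of unequal length, so normalization may lower that threshold.

\appendix
\section{Collection of Proofs}\label{app}
We write $W=\omega^{-2}$. In examples it is enough to specify a positive definite $G$ and a vector $c$, since one can take $D=G^{1/2}$ and $y=Dc$. By scaling $y$, we take $\lambda_2=1$ in all examples.

We use the following consequence of the Pythagorean theorem. Let $g_1,g_2$ be linearly independent, and let $\nu_1=\|g_1-\Pj_{g_2}g_1\|$ and $\nu_2=\|g_2-\Pj_{g_1}g_2\|$. If $\hat c_1g_1+\hat c_2g_2$ is the projection of $y$ onto their span, then
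\begin{equation}\label{two}
\|y-\Pj_{g_2}y\|^2-\|y-\Pj_{g_1}y\|^2=\nu_1^2\hat c_1^2-\nu_2^2\hat c_2^2,\qquad \frac{\nu_2}{\nu_1}=\frac{\|g_2\|}{\|g_1\|}.
\end{equation}

\subsection{Proofs for Lemmas \ref{L1} and \ref{L2}}
\begin{proof}[Proof of Lemma \ref{L1}]
The number $q(A)$ is the squared distance from $\Pj_Dy=Dc$ to $\spann(D_{[n]\setminus A})$, which is the first formula. Minimizing over the free coordinates of $z$ gives the quadratic form of a Schur complement of $G$, and that complement is $(H_{AA})^{-1}$. Completing the square in $\zeta_A$ gives the last formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
If $A\ne N$, $|A|=r$ and $q(A)\le q(N)$, then $(A\cap S,\,N\setminus A,\,A\cap N)$ is bad. Suppose that a run of GBSR deletes an element of $S$ within $r$ steps. Let $i$ be the first such element, and let $B\subsetneq N$ be the set deleted before it. Then $(\{i\},\{j\},B)$ is bad for every $j\in N\setminus B$. Finally, by Lemma \ref{L1}, the minimum of $F$ under the two linear constraints in \eqref{cert} is $q(I\cup B)-q(J\cup B)$.
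\end{proof}

\subsection{Proof for Theorem \ref{T1}}
We need two lemmas.

\begin{lemma}\label{L3}
Let $D$ be $\omega$-separated and $|T|=s$. For a unit vector $u$ supported on $T$, we have $(u^TGu,u^THu)\in\mathcal R_s$. Moreover, every $(\alpha,h)\in\mathcal R_s$ satisfies
\begin{equation}\label{Rs}
s\alpha\le s^2-(s-1)^2\omega^2,\qquad \alpha+h\le2+s(W-1).
\end{equation}
\end{lemma}
\begin{proof}
Extend $u$ to an orthonormal basis $u,u_2,\ldots,u_s$ of the vectors supported on $T$. We have $\tr G_{TT}=s$ and $\tr H_{TT}\le sW$, so
\[
s-u^TGu=\sum_{p\ge2}u_p^TGu_p,\qquad sW-u^THu\ge\sum_{p\ge2}u_p^THu_p .
\]
Since $(u_p^TGu_p)(u_p^THu_p)\ge1$, the Cauchy--Schwarz inequality shows that the product of the two sums is at least $(s-1)^2$. The first inequality in \eqref{Rs} follows from $(s-\alpha)sW\ge(s-1)^2$. The second follows from $(s-\alpha)+(sW-h)\ge2(s-1)$.
\end{proof}

\begin{lemma}\label{L4}
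Restrict $z,\zeta,c$ to an index set $T$, and replace the pair $(G,H)$ by
\begin{enumerate}[(i)]
\item $((H_{TT})^{-1},H_{TT})$, provided that $\zeta$ vanishes outside $T$; or by
\item $(G_{TT},(G_{TT})^{-1})$, provided that $z$ and $c$ vanish outside $T$.
\end{enumerate}
Then $F$ does not increase, and no remaining diagonal entry of $G$ or $H$ increases.
\end{lemma}
\begin{proof}
For positive definite $X$ and any $u$, the Schur complement identity in Lemma \ref{L1} gives $u_T^T(X_{TT})^{-1}u_T\le u^TX^{-1}u$. Apply this with $(X,u)=(H,z)$ in case (i) and with $(X,u)=(G,\zeta)$ in case (ii). The other two terms of $F$ do not change. Taking $u$ to be a coordinate vector gives the statement on diagonals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
First consider three columns with Gram matrix $K$ and a target with coefficient vector $\bar c$. Denote the corresponding function $q$ by $\bar q$. The fit on the first two columns has coefficients $\bar c_p+\gamma_p\bar c_3$. Hence \eqref{two} gives
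\begin{equation}\label{three}
\bar q(\{1,3\})\le\bar q(\{2,3\})\iff|\bar c_1+\gamma_1\bar c_3|\le\beta\,|\bar c_2+\gamma_2\bar c_3|,
\end{equation}
and the same equivalence holds with strict inequalities.

\medskip\noindent(a) Suppose that $(I,J,B)$ is bad. Put $\ell=|I|$ and take $z,\zeta$ as in \eqref{cert}. We enlarge $B$ to size $s_3$ by appending an identity block to $G$ and zeros to $c,z,\zeta$. This preserves \eqref{cert} and $\omega$-separation, and we still have $\|c_B\|\le\sqrt{r-\ell}\,\lambda_2$.

Change coordinates orthogonally within each of the blocks $I,J,B$, so that $c_I$, $\zeta_J$ and $c_B$ become multiples of the first coordinate vectors of their blocks. Conditions \eqref{cert} are unaffected. By Lemma \ref{L3}, the diagonal entries of $(G,H)$ at these three first coordinates lie in $\mathcal R_{s_1},\mathcal R_{s_2},\mathcal R_{s_3}$, respectively.

By Lemma \ref{L4}(i), remove the coordinates outside $I\cup J\cup B$ and all coordinates of $J$ except the first. Then, by Lemma \ref{L4}(ii), remove all coordinates of $I$ and $B$ except the first ones. We are left with a $3\times3$ matrix $K$. A point of $\mathcal R_s$ stays in $\mathcal R_s$ when its coordinates are decreased to positive values, so $K\in\mathcal K_\ell$. The remaining coefficients satisfy
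\[
|\bar c_1|\ge\sqrt\ell\,\lambda_1,\qquad|\bar c_2|\le\sqrt\ell\,\lambda_2,\qquad|\bar c_3|\le\sqrt{r-\ell}\,\lambda_2 .
\]
Since \eqref{cert} still holds, $\bar q(\{1,3\})\le\bar q(\{2,3\})$. By \eqref{three},
\[
|\bar c_1|\le\beta|\bar c_2|+(|\gamma_1|+\beta|\gamma_2|)|\bar c_3|.
\]
Thus $\lambda_1\le\Psi_\ell(K)\lambda_2\le\Lambda\lambda_2$, contrary to the hypothesis. Lemma \ref{L2} now gives (a).

\medskip\noindent(b) Let $\ell$ and $K$ attain the maximum in \eqref{Lambda}. Changing the signs of the first two of the three columns if necessary, we assume $\gamma_1\le0\le\gamma_2$. Put $\bar c=(\sqrt\ell\,\lambda,\sqrt\ell,\sqrt{r-\ell})$. For $\lambda=\Lambda$ we have
\[
\bar c_1+\gamma_1\bar c_3=\beta(\bar c_2+\gamma_2\bar c_3)>0 .
\]
If $\lambda_1=\Lambda$, take $\lambda=\Lambda$. Otherwise take $\lambda\in[\lambda_1,\Lambda)$ close to $\Lambda$, so that the inequalities in \eqref{three} are strict. Lemma \ref{L2} provides $\bar z,\bar\zeta\in\mathbb R^3$ satisfying \eqref{cert} for $(\{1\},\{2\},\{3\})$, with $F<0$ in the second case.

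Take blocks $I,J,B$ of sizes $s_1,s_2,s_3$. Let the three columns of $U$ be their normalized indicator vectors. Let $\Pi_p$ be the projection onto the vectors that are supported on block $p$ and have zero sum. Define
\[
G=UKU^T+\sum_{p:\,s_p\ge2}\frac{s_p-K_{pp}}{s_p-1}\,\Pi_p,\qquad c=U\bar c,\quad z=U\bar z,\quad \zeta=U\bar\zeta .
\]
The definition of $\mathcal R_{s_p}$ forces $K_{pp}<s_p$ when $s_p\ge2$, so $G$ is positive definite. On such a block the diagonal of $G$ equals $1$, and the diagonal of $H$ equals
\[
\frac1{s_p}\Big((K^{-1})_{pp}+\frac{(s_p-1)^2}{s_p-K_{pp}}\Big)\le W .
\]
On a block of size one the two diagonal entries are at most $1$ and $W$. Conditions \eqref{cert} hold with the same value of $F$ as before.

If $\ell=r$, then $z$ and $c$ vanish on $B$, and we remove $B$ by Lemma \ref{L4}(ii). In all cases $N=J\cup B$ now has size $r$, and $c$ equals $\lambda$ on $I$ and $1$ on $N$. Moreover $q(I\cup B)\le q(N)$, strictly if $\lambda_1<\Lambda$.

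It remains to normalize the blocks of size one and to complete $I$ to $S$. If $j\in N$ and $\|\mathbf d_j\|<1$, rescale $\mathbf d_j$ to unit length and keep $y$ fixed. This decreases $|c_j|$ and increases $\omega_j$. It changes neither the scores nor the other $\omega_i$.

If $I=\{i\}$, choose a unit vector $e$ orthogonal to all columns, adding a row if necessary. Replace $\mathbf d_i$ by the unit vector $\mathbf d_i+\sqrt{1-G_{ii}}\,e$, and add $e$ as a second column of $S$. This is where $k\ge2$ is used. The dual vectors of the old items, namely the columns $\mathbf f_p$ of the old matrix $DH$, are unchanged. The dual vector of the new item is $e-\sqrt{1-G_{ii}}\,\mathbf f_i$. In terms of the old matrices, its squared norm is
\[
1+(1-G_{ii})H_{ii}\le H_{ii}\le W .
\]
The submatrix of $H$ on the old indices is unchanged, and we keep their coefficients. By Lemma \ref{L1}, $q(I\cup B)$ and $q(N)$ are unchanged as well.

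Finally, complete $S$ to size $k$ with orthonormal columns orthogonal to all others. Give every added column the coefficient $\lambda$.
\end{proof}

\subsection{Proof for Theorem \ref{T2}}
\begin{proof}
\noindent$\bullet$ (First bound in \eqref{explicit}) Let $\alpha$ be the largest eigenvalue of $G_{NN}$. For a bad exchange and $i\in I$, Lemmas \ref{L1} and \ref{L3} give
\[
\lambda_1^2\omega^2\le q(\{i\})\le q(I\cup B)\le q(N)\le c_N^TG_{NN}c_N\le r\alpha\lambda_2^2\le\big(r^2-(r-1)^2\omega^2\big)\lambda_2^2 .
\]
Apply this to the example constructed above with $\lambda=\Lambda$. This proves the bound for $k\ge2$. The case $k=1$ follows because $\Lambda$ is nondecreasing in $k$.

\medskip\noindent$\bullet$ (Second bound in \eqref{explicit}) Put $\varphi(u)=u+u^{-1}-2$ for $u>0$, and let $a=1+\frac12(t+\sqrt{t^2+4t})$. Then $\varphi(a)=t$, so $\sqrt{ta}=a-1$. Also, $\varphi(u)\le t$ implies $u\le a$.

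Fix $K\in\mathcal K_\ell$, realized as the Gram matrix of $g_1,g_2,g_3$, and put $L=\ell(W-1)\le t$. Write $g_1-\Pj_{g_2}g_1=\nu_1u_1$ and $g_2-\Pj_{g_1}g_2=\nu_2u_2$ with unit vectors $u_p$. Let $x_p=|\langle u_p,g_3\rangle|/\|g_3\|<1$. Then $|\gamma_p|=\sqrt{K_{33}}\,x_p/\nu_p$. With $\tau=\nu_1^{-2}$ and $v=\nu_2^2$, we have $\beta=\sqrt{\tau v}$ and
\begin{equation}\label{Psi}
\Psi_\ell(K)-1=(\beta-1)+\sqrt{\tfrac{r-\ell}{\ell}K_{33}}\ \sqrt\tau\,(x_1+x_2).
\end{equation}
For $p=1,2$, the squared distance from $g_p$ to the span of the other two vectors is $1/(K^{-1})_{pp}$, and it is at most $\nu_p^2(1-x_p^2)$. Also $\nu_p^2\le K_{pp}$. Hence \eqref{Rs} gives $\nu_p^2+\nu_p^{-2}(1-x_p^2)^{-1}\le2+L$. Writing $\xi=x_2^2$, we obtain
\begin{equation}\label{constr}
L\ge\varphi(\tau)+\tau x_1^2,\qquad L\ge v+\frac1{v(1-\xi)}-2 .
\end{equation}
In particular $\tau,v\le a$, and so $\beta\le a$. Since $K_{33}(K^{-1})_{33}\ge1$, \eqref{Rs} also gives $\varphi(K_{33})\le t$, and so $K_{33}\le a$.

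We claim that
\begin{equation}\label{key}
Q:=\varphi(\beta)+\tau(x_1+x_2)^2\le4L .
\end{equation}
The arithmetic--geometric mean inequality gives
\[
Q\le\tfrac12\varphi(\tau)+\tfrac12\varphi(v)+2\tau x_1^2+2\tau\xi .
\]
Adding the two inequalities in \eqref{constr} with weights $2+\xi/2$ and $2-\xi/2$ gives
\[
4L\ge\Big(2+\frac\xi2\Big)\varphi(\tau)+2\tau x_1^2+\Big(2-\frac\xi2\Big)\Big(v+\frac1{v(1-\xi)}-2\Big).
\]
Therefore
\begin{align*}
4L-Q&\ge\frac{3(1-\xi)}2\tau+\frac{3+\xi}{2\tau}+\frac{3-\xi}2v+\frac3{2(1-\xi)v}-6\\
&\ge\sqrt3\left(\sqrt{(1-\xi)(3+\xi)}+\sqrt{\frac{3-\xi}{1-\xi}}\right)-6 .
\end{align*}
The square of the expression in parentheses is
\[
(1-\xi)(3+\xi)+\frac{3-\xi}{1-\xi}+2\sqrt{9-\xi^2}
\ge(3-2\xi-\xi^2)+(3+2\xi+2\xi^2)+\Big(6-\frac23\xi^2\Big)\ge12 .
\]
This proves \eqref{key}. Since $(\beta-1)^2=\beta\varphi(\beta)$, the Cauchy--Schwarz inequality in \eqref{Psi} yields
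\[
\Psi_\ell(K)-1\le\sqrt{\beta+\tfrac{r-\ell}\ell K_{33}}\,\sqrt Q\le\sqrt{\tfrac r\ell a}\,\sqrt{4L}=2\sqrt{ta}=t+\sqrt{t^2+4t}.
\]

\medskip\noindent$\bullet$ (Parts (a) and (c)) Consider $s\ge2$ unit vectors whose pairwise inner products all equal $\rho\in(0,1)$. The squared distance of each from the span of the others is $1-(s-1)\rho^2/(1+(s-2)\rho)$. So they are $\omega$-separated exactly when
\begin{equation}\label{equi}
(s-1)\rho^2\le\delta\big(1+(s-2)\rho\big).
\end{equation}
Use such a family with $s=r$ for $N$. Let $S$ consist of a pair of unit vectors with inner product $\sqrt\delta$, together with $k-2$ orthonormal vectors. Take these three groups mutually orthogonal, and set $c=\lambda$ on $S$ and $c=1$ on $N$.

Suppose that GBSR has deleted $N\setminus\{j\}$. Deleting $j$ increases $q$ by $(1+(r-1)\rho)^2$, and deleting a member of the pair increases it by $\lambda^2\omega^2$. Hence
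\[
\LG\ge\big(1+(r-1)\rho\big)/\omega .
\]
Both $\rho=\delta$ and $\rho=\sqrt{\delta/(r-1)}$ satisfy \eqref{equi}. Thus $\LG-1\ge r\delta/(2\omega)$ and $\LG-1\ge\sqrt{r\delta}/2$. Averaging gives the lower bound in (a).

For the upper bound we use \eqref{explicit}. If $\omega^2\le1/2$, then $\Lambda\le r/\omega\le2r\delta/\omega$. If $\omega^2>1/2$, then $\Lambda-1\le2t+2\sqrt t\le2\sqrt2\,(r\delta/\omega+\sqrt{r\delta})$. This proves (a). The choice $\rho=\delta$ also gives $r\delta/\omega\le\LG\le\Lambda\le r/\omega$, which proves (c).

\medskip\noindent$\bullet$ (Part (b)) Put $s=r-1$. The upper bound follows from \eqref{explicit}, from $\delta\ge3/4$, and from
\[
r^2-s^2\omega^2=s^2\delta+2s+1\le\big(s\sqrt\delta+1/\sqrt\delta\big)^2 .
\]
For the lower bound, take three vectors with squared norms $2\omega^2$, $1$ and $s\delta$. Let the cosines for the pairs $(1,2)$, $(1,3)$ and $(2,3)$ be $1/2$, $0$ and $1/\sqrt2$. Their Gram matrix $K$ is positive definite, and $K^{-1}$ has diagonal $(W,4,3/(s\delta))$. We have $2\omega^2\le1$, $4\le W$, and
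\[
(s-s\delta)\Big(sW-\frac3{s\delta}\Big)=s^2-\frac{3\omega^2}\delta\ge s^2-1\ge(s-1)^2 .
\]
So $K\in\mathcal K_1$. Here $\beta=1/(\sqrt2\,\omega)$, $\gamma_1=-\sqrt{s\delta}/(3\omega)$ and $\gamma_2=\frac23\sqrt{2s\delta}$. Hence $\omega\Psi_1(K)=1/\sqrt2+s\sqrt\delta$.

\medskip\noindent$\bullet$ (Part (d)) Fix $i\in S$. On $N\cup\{i\}$ use the family above with $s=r+1$ and with equality in \eqref{equi}, that is,
\[
2r\rho=(r-1)\delta+\sqrt{(r-1)^2\delta^2+4r\delta}.
\]
Then $0<\rho\le\sqrt\delta$. Let the remaining columns be orthonormal and orthogonal to this family. Set $c=-\lambda$ on $S$ and $c=1$ on $N$.

After $N\setminus\{j\}$ is deleted, the refitted coefficients of $i$ and $j$ are $-\lambda+\Delta$ and $1+\Delta$, where $\Delta=(r-1)\rho/(1+\rho)$. By \eqref{two}, GBSR prefers deleting $i$ to deleting $j$ when $1<\lambda<1+2\Delta$. So $\LG-1\ge2\Delta$. As $\omega\to1$ and $r\to\infty$, we have $\rho\to0$ and $t\sim r\delta$. Therefore $2\Delta\sim2r\rho\sim t+\sqrt{t^2+4t}$, which matches \eqref{explicit}.
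\end{proof}

\subsection{Proof for Corollary \ref{C1}}
\begin{proof}
Alignment follows from Theorems \ref{T1} and \ref{T2}, and $S^0=S$. Let $\hat c=D_S^\dagger y$ and $e=Dc-D_S\hat c$. By Lemma \ref{L3}, the largest eigenvalue $\alpha$ of $G_{NN}$ satisfies $\varphi(\alpha)\le t$. So $\alpha\le a=1+\mu$ and $\|e\|^2=q(N)\le ra\lambda_2^2$.

For $i\in S$, let $\mathbf f_i$ be the $i$th column of $DH$. Then $\langle\mathbf f_i,e\rangle=c_i-\hat c_i$, $\langle\mathbf d_i,e\rangle=0$, and $\|\mathbf f_i-\mathbf d_i\|^2=H_{ii}-1\le W-1$. Hence
\[
|c_i-\hat c_i|=|\langle\mathbf f_i-\mathbf d_i,e\rangle|\le\sqrt{ta}\,\lambda_2=\mu\lambda_2 .
\]
Thus $S^1=S$, and the iteration is stationary.
\end{proof}

\subsection{Proof for Theorem \ref{T3}}
\begin{lemma}\label{L5}
If the spectrum of $G$ lies in $[\kappa^{-1},\kappa]$, then for all $z,\zeta$ and $\theta\ge0$,
\[
\|z\|\|\zeta\|+\theta\langle z,\zeta\rangle\le M(\theta)\sqrt{(z^TGz)(\zeta^TH\zeta)} .
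\]
\end{lemma}
\begin{proof}
By homogeneity, we may assume that $u=G^{1/2}z$ and $v=G^{-1/2}\zeta$ are unit vectors. Put $\varrho=\langle u,v\rangle=\langle z,\zeta\rangle$. We have $G+H\preceq2C\,\mathrm{Id}$ and $\|G-C\,\mathrm{Id}\|_{op}\le Z$. The matrix $vv^T-uu^T$ has trace zero and trace norm $2\sqrt{1-\varrho^2}$. Hence
\[
\|z\|\|\zeta\|\le\tfrac12(u^THu+v^TGv)\le C+\tfrac12\tr\big((G-C\,\mathrm{Id})(vv^T-uu^T)\big)\le C+Z\sqrt{1-\varrho^2}.
\]
Finally, $Z\sqrt{1-\varrho^2}+\theta\varrho\le\sqrt{Z^2+\theta^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $Z^2+1=C^2$, the function $M(\theta)-\theta$ decreases on $[0,1]$ from $\kappa$ to $2C-1>1$. Also, $f(\theta)\to\infty$ as $\theta\to1$. So the minimum in \eqref{Gamma} is attained. In parts (a) and (b), we fix a minimizer $\theta$ and write $M=M(\theta)$.

\medskip\noindent(a) Scale $D$ and $y$ by the same factor so that Lemma \ref{L5} applies. Suppose that $(I,J,B)$ is bad, put $\ell=|I|$, and take $z,\zeta$ as in \eqref{cert}. Then $z\ne0$, and hence $\zeta\ne0$. From $F\le0$ we get $\sqrt{(z^TGz)(\zeta^TH\zeta)}\le\langle\zeta,c\rangle$. By Lemma \ref{L5},
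\[
\|z\|\|\zeta\|\le\langle\zeta,Mc-\theta z\rangle\le\|\zeta\|\,\|(Mc-\theta z)_{J\cup B}\| .
\]
Cancel $\|\zeta\|$, square, and use $z_{I\cup B}=c_{I\cup B}$. This gives
\[
\|c_I\|^2\le\|Mc_J-\theta z_J\|^2-\|z_J\|^2+\big((M-\theta)^2-1\big)\|c_B\|^2 .
\]
The maximum of $\|Mc_J-\theta z_J\|^2-\|z_J\|^2$ over $z_J$ is $M^2\|c_J\|^2/(1-\theta^2)$. Dividing by $\ell$, we obtain
\[
\lambda_1^2\le\Big(\frac{M^2}{1-\theta^2}+\frac{r-\ell}\ell\big((M-\theta)^2-1\big)\Big)\lambda_2^2\le\Gamma^2\lambda_2^2 .
\]
This contradicts the hypothesis, and Lemma \ref{L2} gives (a).

\medskip\noindent(b) We may assume $k=1$. Further items of $S$ can be added afterwards as orthonormal columns, orthogonal to the rest, with coefficient $\lambda_1$. Let $S=\{i\}$ and $N=\{j\}\cup B$ with $|B|=r-1$.

\smallskip\noindent$\bullet$ (The vectors) Since $f'(0)=-2(r-1)\kappa\le0$, the minimizer satisfies $f'(\theta)=0$, and $\theta>0$ if $r\ge2$. In the coordinate order $(i,j,B)$, set
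\[
c=(\Gamma,1,\mathbf 1),\qquad z=\Big(\Gamma,-\frac{M\theta}{1-\theta^2},\mathbf 1\Big),\qquad
\zeta=\Big(0,\frac M{1-\theta^2},(M-\theta)\mathbf 1\Big).
\]
Put $b=\langle\zeta,c\rangle>0$, and define $\psi\in[0,\pi/4)$ by $\sin2\psi=M'(\theta)=\theta/\sqrt{Z^2+\theta^2}$. Direct computation gives
\[
\|\zeta\|^2-\|z\|^2=f(\theta)-\Gamma^2=0,\qquad b\sin2\psi-\langle z,\zeta\rangle=\tfrac12f'(\theta)=0 .
\]
Since $\zeta_N=(Mc-\theta z)_N$, we also have
\[
\|\zeta\|^2=(M-\theta\sin2\psi)b=(C+Z\cos2\psi)b=(\kappa\cos^2\psi+\kappa^{-1}\sin^2\psi)b .
\]
Hence there are orthonormal vectors $w,w'$ such that
\begin{equation}\label{frame}
\begin{aligned}
z&=\sqrt b\,\big(\kappa^{-1/2}\sin\psi\;w+\kappa^{1/2}\cos\psi\;w'\big),\\
\zeta&=\sqrt b\,\big(\kappa^{1/2}\cos\psi\;w+\kappa^{-1/2}\sin\psi\;w'\big).
\end{aligned}
\end{equation}
Indeed, for any orthonormal pair $w,w'$, the right-hand sides have the same Gram matrix as $z,\zeta$, so an orthogonal map carries them to $z,\zeta$.

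\smallskip\noindent$\bullet$ (ESR) Define
\[
G=\kappa^{-1}\mathrm{Id}+2Zww^T,\qquad\text{so that}\qquad H=\kappa\,\mathrm{Id}-2Zww^T .
\]
The eigenvalues of $G$ are $\kappa$ and $\kappa^{-1}$, so $D$ has condition number $\kappa$. By \eqref{frame}, $z^TGz=\zeta^TH\zeta=b$. Thus $F=0$, and
\begin{equation}\label{last}
q(B\cup\{i\})\le q(N).
\end{equation}
Put $\eta=\kappa^{-1}\tan\psi\in[0,1)$. From $\zeta_i=0$ we get $w_i=-\eta w_i'$, and then $z_i>0$ gives $w_i'>0$. Therefore
\[
(Gz)_i=\sqrt b\,\big(\kappa^{1/2}\sin\psi\;w_i+\kappa^{-1/2}\cos\psi\;w_i'\big)=\sqrt{b/\kappa}\ \frac{\cos2\psi}{\cos\psi}\,w_i'>0 .
\]
If $\lambda_1<\Gamma$, decrease $c_i=z_i$ slightly while keeping $c_i\ge\lambda_1$. Then $F<0$, and \eqref{last} becomes strict. This proves the statements on ESR.

\smallskip\noindent$\bullet$ (GBSR) By \eqref{frame}, $w$ is a positive multiple of $\zeta-\eta z$. The entry of the latter vector at $j$ is $M(1+\eta\theta)/(1-\theta^2)$, and its entries on $B$ are $M-\theta-\eta$. Hence $w_j>w_p>0$ for every $p\in B$. For $A\subset N$, Lemma \ref{L1} and the Sherman--Morrison formula give
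\[
\kappa\,q(A)=|A|+\frac{2Z\big(\sum_{p\in A}w_p\big)^2}{\kappa-2Z\sum_{p\in A}w_p^2},
\]
where the denominator is at least $\kappa-2Z=\kappa^{-1}$. It follows that $q(A\cup\{p\})<q(A\cup\{j\})$ whenever $A\subset B$ and $p\in B\setminus A$. A run of GBSR that discards $N$ must therefore delete $j$ last. At that step, \eqref{last} shows that $j$ is not the unique minimizer. If \eqref{last} is strict, $j$ is not a minimizer at all.

\medskip\noindent(c) We have $(2C-1)^2-1=\chi^2$ and $M(\theta)\ge\kappa$, which give the lower bound. The upper bound is $f(0)$. For each fixed $\theta<1$, \eqref{Gamma} gives $\limsup_{r\to\infty}\Gamma^2/r\le(M(\theta)-\theta)^2-1$. Letting $\theta\to1$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ament21a} S. Ament and C. Gomes, On the optimality of backward regression: sparse recovery and subset selection, Proc. ICASSP (2021), arXiv:2106.03235.
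\bibitem{Ament21b} S. Ament and C. Gomes, Sparse Bayesian learning via stepwise regression, Proc. ICML (2021), arXiv:2106.06095.
\bibitem{Bauer60} F. L. Bauer and A. S. Householder, Some inequalities involving the Euclidean condition of a matrix, Numer. Math. 2 (1960), 308--311.
\bibitem{Brunton16} S. L. Brunton, J. L. Proctor and J. N. Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems, Proc. Natl. Acad. Sci. USA 113 (2016), 3932--3937.
\bibitem{Cho25} H. Cho, F. V. G. Amaral, A. A. Klishin, C. M. Oishi and S. L. Brunton, From STLS to projection-based dictionary selection in sparse regression for system identification, arXiv:2512.14404 (2025).
\bibitem{Couvreur00} C. Couvreur and Y. Bresler, On the optimality of the backward greedy algorithm for the subset selection problem, SIAM J. Matrix Anal. Appl. 21 (2000), 797--808.
\bibitem{Guo20} Y. Guo, Z. Zhu and J. Fan, Best subset selection is robust against design dependence, arXiv:2007.01478 (2020).
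\bibitem{Huo07} X. Huo and X. Ni, When do stepwise algorithms meet subset selection criteria?, Ann. Statist. 35 (2007), 870--887.
\bibitem{Lin12} M. Lin and G. Sinnamon, The generalized Wielandt inequality in inner product spaces, Eurasian Math. J. 3 (2012), no. 1, 72--85.
\bibitem{Montgomery21} D. C. Montgomery, E. A. Peck and G. G. Vining, Introduction to Linear Regression Analysis, Wiley, 2021.
\bibitem{Zhang19} L. Zhang and H. Schaeffer, On the convergence of the SINDy algorithm, Multiscale Model. Simul. 17 (2019), 948--972.
\end{thebibliography}

\end{document}
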